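# Convex τ-λ Curves in Least Squares Problems with Norm Penalizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a norm $\Psi$ on $\mathbb R^n$, the least squares problem with the constraint $\Psi(x)\le\tau$ and the one with the penalizer $\lambda\Psi(x)$ have the same solutions when $(\tau,\lambda)$ lies on a certain decreasing curve. We prove that this curve is convex for every matrix and all data if and only if the Cartan torsion of $\Psi$ is at most $3$. No smoothness is assumed: convexity of all curves forces $\Psi^2$ to have a positive definite, locally Lipschitz Hessian away from the origin. More generally, for $r,s\ge1$, the value $\lambda^s$ is always a convex function of $\tau^r$ if and only if the torsion is at most $\sqrt{(r+2)(s+2)}$. It follows that the concavity of the secular equation for least squares trust region problems extends from Euclidean norms exactly to the norms of torsion at most $3$. These norms have Banach–Mazur distance at most $16$ from Euclidean space in every dimension. If only the identity matrix is admitted, the curves are convex for all $\ell_p$, mixed $\ell_{p,q}$ and Schatten norms, but not always for the isotropic total variation of images. With the $I$-divergence as data term and $n\ge 2$, every norm has a nonconvex curve for some blur matrix.

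## 1 Introduction

Let $\Psi$ be a norm or seminorm on $\mathbb R^n$, let $|\cdot|$ be the Euclidean norm, and let $\Phi(x):=\frac12|Hx-b|^2$ with $H\in\mathbb R^{k,n}$, $b\in\mathbb R^k$. This paper concerns the curve that links the constrained problem

$$(P_{1,\tau})\qquad \operatorname*{argmin}_{x\in\mathbb R^n}\{\Phi(x)\ \text{ subject to }\ \Psi(x)\le\tau\}\tag{1}$$

to the penalized problem

$$(P_{2,\lambda})\qquad \operatorname*{argmin}_{x\in\mathbb R^n}\{\Phi(x)+\lambda\Psi(x)\}.\tag{2}$$

Ciak, Shafei and Steidl [5] showed, for a class of data terms which includes least squares, that the two problems are matched by a decreasing bijection $\lambda=g(\tau)$ between two intervals. They called its graph the *τ-λ curve*. In [5, Remark 3.8] they observed that $g$ need not be convex. Their example is one-dimensional, and its nonconvexity comes from a piecewise quadratic data term. It says nothing about the influence of the penalizer. We therefore ask:

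*For which norms is the τ-λ curve of every least squares problem convex?*

Convexity is useful when $\lambda$ has to be computed from $\tau$. Chords and tangents then enclose the curve, and Newton's method for $g^{-1}(\lambda)=\tau$, started below the solution, converges monotonically.

The known general results concern lower order properties. Convexity and differentiability of the Pareto frontier [14, 1] give monotonicity and continuity of $g$. Lipschitz regularity of the solution path is studied in [3], and semismoothness of $g^{-1}$ for $H=I$ in [6]. For the constrained LASSO, the slopes of the piecewise linear curve are given in [12].

We know of two classes of problems for which convexity follows from the literature. The first consists of the Euclidean norms. If $x_\mu$ minimizes $\Phi+\frac\mu2|\cdot|^2$, then $\mu\mapsto1/|x_\mu|$ is concave. This fact goes back to Reinsch [10] and underlies the trust region algorithm of Moré and Sorensen [8]. It is equivalent to the convexity of $g$, see Corollary 3.6. The second class consists of the problems with $H=I$ and a polyhedral seminorm satisfying the condition (MINSUB) of Burger et al. [4], under which the solution path is a gradient flow.

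Our answer uses the *Cartan torsion* $\kappa(\Psi)\in[0,\infty]$, a classical invariant from Finsler geometry [2] which vanishes exactly for Euclidean norms. We prove that

$$\text{all τ-λ curves of the norm }\Psi\text{ are convex}\iff\kappa(\Psi)\le3 .$$

The same proof characterizes convexity in the coordinates $(\tau^r,\lambda^s)$ for all $r,s\ge1$. We then examine the four kinds of models treated in [5]:

(E1) Denoising with any mixed $\ell_{p,q}$ norm, $1\le p,q\le\infty$, gives convex curves.

(E2) Denoising with the isotropic discrete total variation gives a nonconvex curve for some image, on every grid with at least two rows and three columns.

(E3) With the $I$-divergence as data term and $n\ge2$, every norm gives a nonconvex curve for some blur matrix.

(E4) Denoising with any Schatten norm, in particular the nuclear norm, gives convex curves.

Section 2 collects elementary facts on the curve. Section 3 contains the main theorem and its consequences. The statements (E1)–(E4) are proved in Section 4, and Section 5 names what remains open.

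## 2 The τ-λ Curve of a Least Squares Problem

For a seminorm $\Psi$ we set

$$V(\tau):=\min\{\Phi(x):\Psi(x)\le\tau\},\qquad c:=\min\{\tau\ge0:V(\tau)=\min\Phi\}.$$

The first lemma is the least squares case of [5, Theorem 3.6], in the form that we need.

**Lemma 2.1.** *The function $V$ is convex and continuously differentiable on $(0,\infty)$, and $g:=-V'$ is positive on $(0,c)$ and zero elsewhere. For $\lambda>0$, all solutions $x$ of $(P_{2,\lambda})$ have the same value $f(\lambda):=\Psi(x)$. For $\tau,\lambda>0$ we have*

$$\lambda=g(\tau)\iff\tau=f(\lambda),\qquad\quad\lambda\ge g(\tau)\iff\tau\ge f(\lambda).\tag{3}$$

*Proof.* The set $C:=H\{\Psi\le1\}$ is the sum of a compact convex set and the subspace $H\{\Psi=0\}$. Hence the minimum defining $V$ is attained and $V$ is continuous on $[0,\infty)$. For $\tau>0$ we have $V(\tau)=\frac12\tau^2\operatorname{dist}(b/\tau,C)^2$, which is continuously differentiable. As the value function of a convex program, $V$ is convex, and it is minimal exactly on $[c,\infty)$.

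The functions $\Phi+\lambda\Psi$ and $\tau\mapsto V(\tau)+\lambda\tau$ have the same minimal value. A number $\tau\ge0$ minimizes the latter if and only if $\tau=\Psi(x)$ for a solution $x$ of $(P_{2,\lambda})$. By strict convexity of $|\cdot|^2$, all solutions share $Hx$ and hence $\Psi(x)$. Thus $f(\lambda)$ is the only minimizer of $V(\tau)+\lambda\tau$, which gives (3). $\square$

With $d:=\sup g$, the map $g:(0,c)\to(0,d)$ is therefore a decreasing bijection with inverse $f$, and $f$ vanishes from $d$ on. If $\Psi$ is a norm with dual norm $\Psi_*$, the optimality condition of (2) shows that positive $\tau,\lambda$ satisfy $\lambda=g(\tau)$ if and only if there are $x,y$ with

$$y=H^*(b-Hx),\qquad\Psi(x)=\tau,\qquad\Psi_*(y)=\lambda,\qquad\langle x,y\rangle=\tau\lambda.\tag{4}$$

For $r,s\ge1$ we call the curve **$(r,s)$-convex** if $\sigma\mapsto g(\sigma^{1/r})^s$ is convex on $(0,\infty)$. By (3), this is equivalent to the convexity of $\rho\mapsto f(\rho^{1/s})^r$. Both functions are continuous and nonincreasing, so it suffices to check convexity where they are positive. Ordinary convexity is the case $r=s=1$.

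**Lemma 2.2.** *Let $\Psi$ be a norm.*

i) *If $(H_j,b_j)\to(H,b)$, then the corresponding functions $g_j$ converge pointwise to $g$.*

ii) *If $H$ is invertible, then the curve of $(\Psi_*,(H^*)^{-1},b)$ arises from that of $(\Psi,H,b)$ by interchanging $\tau$ and $\lambda$.*

*Proof.* i) The sets $\{\Psi\le\tau\}$ are compact, so $V_j\to V$ pointwise. The derivatives converge by [11, Theorem 24.5].

ii) The first equation in (4) reads $b=Hx+(H^*)^{-1}y$, so that (4) is symmetric. $\square$

**Remark 2.3.** A seminorm $\Psi=\|L\cdot\|$ has the same family of curves as its restriction $\Psi_0$ to $X:=\mathcal N(L)^\perp$, which is a norm. Indeed, if $Q$ is the orthogonal projector onto $(H\mathcal N(L))^\perp$, then $(\Psi,H,b)$ and $(\Psi_0,QH|_X,Qb)$ have the same function $V$. Conversely, a linear map on $X$ can be extended by zero on $\mathcal N(L)$. Thus a characterization of the norms with convex curves also settles the question for seminorms.

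## 3 Norms with Convex τ-λ Curves

In this section $\Psi$ is a norm on $\mathbb R^n$, $n\ge2$, and $E:=\frac12\Psi^2$. Derivatives are written as multilinear forms. We call $\Psi$ *regular* if $E$ has a positive definite, locally Lipschitz Hessian on $\mathbb R^n\setminus\{0\}$. Then $E'''$ exists almost everywhere. The **Cartan torsion** $\kappa(\Psi)$ is the least $\kappa$ such that

$$|E'''(x)[v,v,v]|\le\frac{2\kappa}{\Psi(x)}\,E''(x)[v,v]^{3/2}\quad\text{for almost all }x\text{ and all }v.\tag{5}$$

If $\Psi$ is not regular, we set $\kappa(\Psi):=\infty$. For smooth norms, $\kappa(\Psi)$ is the usual norm of the Cartan tensor $\frac14\Psi\,\partial^3(\Psi^2)$, see [2]. On the unit sphere, (5) has the form of the self-concordance inequality of [9].

By homogeneity, $\Psi''(x)$ and $E'''(x)$ vanish if one of their arguments is $x$. For $w:=v-\Psi'(x)[v]\,x/\Psi(x)$ this gives $E'''[w,w,w]=E'''[v,v,v]$ and $E''[w,w]=\Psi\,\Psi''[v,v]\le E''[v,v]$. Hence (5) is equivalent to

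$$\big|\Psi\,\Psi'''[v,v,v]+3\Psi'[v]\,\Psi''[v,v]\big|\le2\kappa\,\Psi^{1/2}\,\Psi''[v,v]^{3/2}\quad\text{for almost all }x\text{ and all }v.\tag{6}$$

We fix $r,s\ge1$ and put

$$K:=\sqrt{(r+2)(s+2)}.$$

Four lemmas prepare Theorem 3.5. Lemma 3.1 uses data terms which force the solution onto a prescribed line. Lemma 3.2 compares different lines through one point and obtains smoothness along every line missing the origin. Lemma 3.3 passes from lines to $\mathbb R^n$. Lemma 3.4 provides the differential inequality needed for the converse.

**Lemma 3.1.** *Assume that the curve is $(r,s)$-convex for all invertible $H\in\mathbb R^{n,n}$ and all $b$. Let $x,v$ be linearly independent, let $\varphi(t):=\Psi(x+tv)$, and let $t_0$ be the largest minimizer of $\varphi$. Then $\varphi$ has a positive, locally Lipschitz derivative on $(t_0,\infty)$. On this interval,*

$$\frac{\varphi''}{(\varphi')^{s+2}\,\varphi^{r-1}}$$

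*coincides almost everywhere with a nonincreasing function.*

*Proof.* 1. Let $T:(\varphi(t_0),\infty)\to(t_0,\infty)$ be the inverse of $\varphi$. It is concave and strictly increasing. Put $\ell(z):=\langle z-x,v\rangle/|v|^2$, $\delta(z):=\operatorname{dist}(z,x+\mathbb Rv)$ and

$$\Phi_j(z):=\frac j2\,\delta(z)^2+\frac1{2j}\,(\ell(z)-j)^2=\frac j2+\frac j2\,\delta(z)^2-\ell(z)+\frac{\ell(z)^2}{2j},\qquad j\in\mathbb N .$$

This quadratic polynomial has a positive definite Hessian and minimal value $0$. Hence $\Phi_j=\frac12|H_j\cdot-\,b_j|^2$ with an invertible $H_j$.

Fix $\tau>\varphi(t_0)$. Testing with $x+T(\tau)v$ gives $\limsup_j\,(V_j(\tau)-\frac j2)\le-T(\tau)$. The minimizers $z_j$ are bounded, so $j\,\delta(z_j)^2$ is bounded as well. Every cluster point of $(z_j)$ is thus of the form $x+tv$ with $\varphi(t)\le\tau$, which implies $t\le T(\tau)$. Since $V_j(\tau)-\frac j2\ge-\ell(z_j)$, we conclude that

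$$V_j(\tau)-\tfrac j2\to-T(\tau).$$

2. By [11, Theorem 24.5], $g_j(\tau)\to T'(\tau)$ wherever $T$ is differentiable. The convex functions $g_j(\sigma^{1/r})^s$ therefore converge on a dense subset of $(\varphi(t_0)^r,\infty)$. By [11, Theorem 10.8], they converge on the whole interval to a finite convex function $G$.

We obtain $T'(\tau)=G(\tau^r)^{1/s}$ almost everywhere. As $T$ is locally Lipschitz and the right-hand side is continuous, this holds everywhere. Moreover $T'>0$. Consequently $\varphi'=G(\varphi^r)^{-1/s}$ is positive and locally Lipschitz. Differentiating $(\varphi')^{-s}=G(\varphi^r)$ yields, outside a countable set,

$$\frac{\varphi''}{(\varphi')^{s+2}\varphi^{r-1}}=-\frac rs\,G'(\varphi^r).$$

The right-hand side is nonincreasing. $\square$

**Lemma 3.2.** *Under the assumption of Lemma 3.1, let $x,w$ be linearly independent and $\psi(y):=\Psi(x+yw)$. Then $\psi$ has a positive, locally Lipschitz second derivative on $\mathbb R$, and*

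$$|\psi\psi'''+3\psi'\psi''|\le2K\,\psi^{1/2}(\psi'')^{3/2}\quad\text{almost everywhere.}\tag{7}$$

*Proof.* We argue near $y=0$. Since $x$ may be replaced by any point of the line, the conclusions hold near every $y$.

1. For $\alpha\in\mathbb R$ and small $|t|$, homogeneity gives

$$\varphi_\alpha(t):=\Psi\big(x+t(w+\alpha x)\big)=(1+\alpha t)\,\psi(y),\qquad y=\frac t{1+\alpha t}.$$

The left derivative of $\varphi_\alpha$ at $0$ is $\alpha\psi(0)+\psi'_-(0)$, which is positive for large $\alpha$. For such $\alpha$, Lemma 3.1 applies in a neighborhood of $t=0$. Hence $\psi'$ exists and is Lipschitz near $0$.

2. From $1+\alpha t=(1-\alpha y)^{-1}$ and $dy/dt=(1-\alpha y)^2$ we get, for every $\alpha$,

$$\varphi_\alpha=\frac{\psi}{1-\alpha y},\qquad\varphi_\alpha'=\alpha\psi+(1-\alpha y)\psi',\qquad\varphi_\alpha''=(1-\alpha y)^3\psi''\ \text{ a.e.}$$

Given $a\ne0$, choose $\alpha:=(a-\psi'(0))/\psi(0)$, so that $\varphi_\alpha'(0)=a$. Then

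$$\frac{\varphi_\alpha''}{|\varphi_\alpha'|^{s+2}\varphi_\alpha^{r-1}}=\psi''\,W_a,\qquad W_a(y):=\frac{(1-\alpha y)^{r+2}}{|\alpha\psi+(1-\alpha y)\psi'|^{s+2}\,\psi^{r-1}},$$

and $W_a$ is positive and Lipschitz near $0$. We apply Lemma 3.1 to $\varphi_\alpha(t)$ if $a>0$ and to $\varphi_\alpha(-t)$ if $a<0$. Near $0$ and up to a null set, it shows that

$$\psi''W_a\ \text{ is nonincreasing for }a>0\text{ and nondecreasing for }a<0.\tag{8}$$

3. We use (8) with $a=\pm1$. On a subset of full measure of a small open interval $J\ni0$, all $y_1<y_2$ satisfy

$$\psi''(y_1)\frac{W_{-1}(y_1)}{W_{-1}(y_2)}\le\psi''(y_2)\le\psi''(y_1)\frac{W_1(y_1)}{W_1(y_2)}.$$

Since $\psi''\ge0$, either $\psi''$ vanishes on this subset, or it is positive there and $\log\psi''$ is Lipschitz. As $\psi'$ is absolutely continuous, in both cases $\psi''$ exists on all of $J$ and is Lipschitz. It is identically zero on $J$ or positive throughout $J$.

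Thus $\{\psi''=0\}$ and $\{\psi''>0\}$ are both open in $\mathbb R$. The function $\psi$ tends to infinity in both directions and so is not affine. Hence $\psi''>0$ on $\mathbb R$.

4. Suppose that $\psi''$ is differentiable at $0$. The logarithmic derivative of $\psi''W_a$ at $0$ is

$$\frac{\psi'''}{\psi''}-(r+2)\alpha-(s+2)\frac{\psi''}a-(r-1)\frac{\psi'}\psi=\Big(\frac{\psi'''}{\psi''}+3\frac{\psi'}\psi\Big)-\Big((r+2)\frac a\psi+(s+2)\frac{\psi''}a\Big).$$

By (8), it is nonpositive for $a>0$ and nonnegative for $a<0$. The choice $a=\pm\big(\frac{s+2}{r+2}\psi\psi''\big)^{1/2}$ gives

$$\Big|\frac{\psi'''}{\psi''}+3\frac{\psi'}\psi\Big|\le2K\Big(\frac{\psi''}\psi\Big)^{1/2},$$

which is (7). $\square$

**Lemma 3.3.** *Suppose that the conclusion of Lemma 3.2 holds for all linearly independent $x,w$. Then $\Psi$ is regular, $\kappa(\Psi)\le K$, and*

$$E''(x)[w,w]\le(1+K)^2\,\Psi(w)^2\qquad\text{for all }x\ne0,\ w\in\mathbb R^n.\tag{9}$$

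*Proof.* 1. Let $\psi$ be as in Lemma 3.2 and $R:=((\psi')^2+\psi\psi'')^{1/2}>0$. Then $R^2=(\frac12\psi^2)''$ and $2RR'=\psi\psi'''+3\psi'\psi''$. Since $\psi\psi''\le R^2$, inequality (7) gives

$$|R'|\le K\psi''\qquad\text{and}\qquad|(R^2)'|\le2KR^3/\psi\qquad\text{a.e.}\tag{10}$$

As $y\to\infty$, we have $\psi'(y)\to\Psi(w)$. So $\psi''$ is integrable on $(0,\infty)$, while $\psi$ grows at most linearly. It follows that $\liminf_{y\to\infty}\psi\psi''=0$, and hence $R(y_j)\to\Psi(w)$ along some sequence $y_j\to\infty$.

Replacing $w$ by $-w$ does not change $R(0)$, so we may assume $\psi'(0)\ge0$. Integration of the first inequality in (10) now yields

$$R(0)\le\Psi(w)+K\big(\Psi(w)-\psi'(0)\big)\le(1+K)\Psi(w).\tag{11}$$

2. By (10) and (11), the third derivative of $E$ along any line with direction $w$ that misses the origin is bounded almost everywhere by $2K(1+K)^3\Psi(w)^3/\Psi$. Fubini's theorem and integration by parts show that the distributional derivative $\partial_w^3E$ is a locally bounded function on $\mathbb R^n\setminus\{0\}$. By polarization, every third order partial derivative is a linear combination of such derivatives. Therefore $E\in W^{3,\infty}_{\rm loc}(\mathbb R^n\setminus\{0\})$, that is, $E''$ exists and is locally Lipschitz there.

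3. We have $E''(x)[w,w]=R(0)^2$ if $x,w$ are independent, and $E''(x)[w,w]=\Psi(w)^2$ if $w\in\mathbb Rx$. This proves positive definiteness and (9). The second bound in (10) has a continuous right-hand side, so it holds at every point where $R^2$ is differentiable. This gives (5) with $\kappa=K$ wherever $E''$ is differentiable. $\square$

**Lemma 3.4.** *Let $\kappa:=\kappa(\Psi)<\infty$ and let $M:=H^*H$ be positive definite. For almost every value of $H^*b\in\mathbb R^n$, the function $f$ has a locally Lipschitz derivative on $(0,d)$, the quantity $a:=-\lambda f'/f$ is positive there, and*

$$\frac{\lambda^2f''}f\ge\min\big\{0,\ 3a(1+a)-2\kappa a^{3/2}\big\}\qquad\text{for almost all }\lambda\in(0,d).\tag{12}$$

*Proof.* 1. For $\lambda\in(0,d)$, the solution $x=x(\lambda)$ of $(P_{2,\lambda})$ is the unique nonzero solution of

$$Mx+\lambda\nabla\Psi(x)=H^*b.\tag{13}$$

The matrix $A:=M+\lambda\Psi''(x)$ is positive definite. By the implicit function theorem, $x'=-A^{-1}\nabla\Psi(x)$. Hence $x'$ and $f'=\Psi'(x)[x']$ are locally Lipschitz.

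Let $Z$ be the null set of points $x\ne0$ at which $\Psi''$ is not differentiable or (6) fails. The $C^1$ map $(x,\lambda)\mapsto(Mx+\lambda\nabla\Psi(x),\lambda)$ sends $Z\times(0,\infty)$ to a null set of $\mathbb R^{n+1}$. By Fubini's theorem, for almost every $H^*b$ we have $x(\lambda)\notin Z$ for almost all $\lambda\in(0,d)$.

2. At such a $\lambda$, we may differentiate (13) twice:

$$Ax''+2\Psi''x'+\lambda\Psi'''[x',x',\cdot\,]=0 .$$

Together with $\nabla\Psi=-Ax'$ this gives

$$f''=\Psi''[x',x']-\langle x',Ax''\rangle=3\Psi''[x',x']+\lambda\Psi'''[x',x',x'].$$

Put $v:=-\lambda x'\neq0$, $\tau:=f(\lambda)$ and $h:=\Psi''[v,v]/\tau$. Note that $a=\Psi'[v]/\tau$. From $Av=\lambda\nabla\Psi$ we get $\langle v,Mv\rangle+\lambda\tau h=\lambda\tau a$, so that

$$0\le h<a .$$

By (6), $\Psi'''[v,v,v]\le\tau(2\kappa h^{3/2}-3ah)$. Therefore

$$\frac{\lambda^2f''}f=3h-\frac{\Psi'''[v,v,v]}\tau\ge3h(1+a)-2\kappa h^{3/2}.$$

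The right-hand side is concave in $h\in[0,a]$. It is thus at least the smaller of its values at $h=0$ and $h=a$. $\square$

We can now prove the main result.

**Theorem 3.5.** *Let $\Psi$ be an arbitrary norm on $\mathbb R^n$, $n\ge2$, and let $r,s\ge1$. For the data term $\frac12|Hx-b|^2$, the following statements are equivalent:*

i) *The τ-λ curve is $(r,s)$-convex for all $k$, all $H\in\mathbb R^{k,n}$ and all $b\in\mathbb R^k$.*

ii) *The τ-λ curve is $(r,s)$-convex for all invertible $H\in\mathbb R^{n,n}$ and all $b\in\mathbb R^n$.*

iii) *The norm $\Psi$ is regular and $\kappa(\Psi)\le\sqrt{(r+2)(s+2)}$.*

*In particular, all τ-λ curves of $\Psi$ are convex if and only if $\kappa(\Psi)\le3$.*

*Proof.* Statement i) contains ii), and ii) implies iii) by Lemmas 3.2 and 3.3.

Assume iii), and consider first a pair $(H,b)$ for which the conclusion of Lemma 3.4 holds. The derivative of $\rho\mapsto f(\rho^{1/s})^r$ at $\rho=\lambda^s$ is $\frac rsD(\lambda)$, where $D:=\lambda^{1-s}f^{r-1}f'$ is locally Lipschitz on $(0,d)$. By (12), almost everywhere

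$$\begin{aligned}\frac{\lambda^{1+s}}{f^r}D'&=\frac{\lambda^2f''}f+(r-1)a^2+(s-1)a\\&\ge a\,\min\big\{(r-1)a+(s-1),\ \ (r+2)a+(s+2)-2\kappa\sqrt a\big\}.\end{aligned}$$

The first entry is nonnegative since $r,s\ge1$. The second is nonnegative since $(r+2)a+(s+2)\ge2K\sqrt a$. So $D$ is nondecreasing and the curve is $(r,s)$-convex.

By Lemma 2.2 i), $(r,s)$-convexity is preserved under limits of $(H,b)$. Hence it holds for all injective $H$ and all $b$. For arbitrary $H$, apply this to the matrices $\binom{H}{j^{-1}I}$ with the data $\binom b0$ and let $j\to\infty$. $\square$

The first corollary determines how far the concavity found in [10, 8] extends beyond Euclidean norms.

**Corollary 3.6.** *For $\mu>0$, let $x_\mu$ minimize $\frac12|Hx-b|^2+\frac\mu2\Psi(x)^2$. The function $\mu\mapsto1/\Psi(x_\mu)$ is concave for all $H,b$ with $H^*b\ne0$ if and only if $\kappa(\Psi)\le3$.*

*Proof.* The number $\Psi(x_\mu)>0$ is the unique minimizer of $V(\tau)+\frac\mu2\tau^2$. Thus $\tau\ge\Psi(x_\mu)$ if and only if $\mu\tau\ge g(\tau)$. The projective map $(\tau,\lambda)\mapsto(\lambda/\tau,1/\tau)$ is a bijection of the open positive quadrant, and both it and its inverse map segments to segments. It takes $\{\lambda\ge g(\tau)\}$ onto $\{(\mu,z):0<z\le1/\Psi(x_\mu)\}$. Hence $g$ is convex if and only if $1/\Psi(x_\mu)$ is concave, and Theorem 3.5 applies. $\square$

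The second corollary shows that the norms in question stay close to Euclidean ones, uniformly in the dimension.

**Corollary 3.7.** *Let $\Psi$ satisfy the equivalent statements of Theorem 3.5, and let $A:=E''(x)$ for some $x\ne0$. Then*

$$(1+K)^{-1}\Psi(w)\le\langle w,Aw\rangle^{1/2}\le(1+K)\Psi(w)\qquad\text{for all }w\in\mathbb R^n .$$

*In particular, a norm all of whose τ-λ curves are convex has Banach–Mazur distance at most $16$ from $\ell_2^n$.*

*Proof.* The upper bound is (9). By Lemma 2.2 ii), the dual norm satisfies statement ii) with $r$ and $s$ interchanged. So (9) also holds for $\Psi_*$, with the same $K$. The function $\frac12\Psi_*^2$ is the conjugate of $E$, and its Hessian at $\nabla E(x)$ is $A^{-1}$. Thus $\langle u,A^{-1}u\rangle^{1/2}\le(1+K)\Psi_*(u)$ for all $u$. Passing to the dual norms gives the lower bound. $\square$

**Remark 3.8.** The $\ell_p$ norm with $p\ne2$ is not regular, because the second derivative of $t\mapsto\|(1,t)\|_p^2$ at $0$ vanishes or does not exist. The same holds for every norm with a section isometric to $\ell_1^2$. Examples are the mixed $\ell_1$ norm with at least two groups and the nuclear norm on matrices of size at least $2\times2$. For these norms, no pair $(r,s)$ makes all curves convex.

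In high dimensions, slight smoothing does not restore convexity. The Banach–Mazur distance between $\ell_1^n$ and $\ell_2^n$ is $\sqrt n$, see [13]. So if $\|\cdot\|_1\le\Psi\le C\|\cdot\|_1$ and all curves of $\Psi$ are convex, then $C\ge\sqrt n/16$.

**Example 3.9.** Both sides of the threshold occur among norms that are analytic away from the origin. For $0<\theta<3$ let

$$\Psi_\theta(x):=(x_1^4+2\theta x_1^2x_2^2+x_2^4)^{1/4},\qquad\psi(t):=\Psi_\theta(1,t).$$

Then $\psi''=P\psi^{-7}$ with $P:=\theta(1+t^4)+(3-\theta^2)t^2>0$, so $\Psi_\theta$ is a regular norm. Both sides of (6) depend only on $v$ modulo $x$. In the plane it is therefore enough to check (6) along the line $(1,t)$. With $\sigma:=t^2+t^{-2}\ge2$ we find

$$\left(\frac{\psi\psi'''+3\psi'\psi''}{2\psi^{1/2}(\psi'')^{3/2}}\right)^2=\frac{9(1-\theta^2)^2t^2(1-t^4)^2}{P^3}=\frac{9(1-\theta^2)^2(\sigma^2-4)}{(\theta\sigma+3-\theta^2)^3}.$$

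The maximum is attained at $\sigma=6/\theta$, which gives

$$\kappa(\Psi_\theta)=\frac{6\,|1-\theta^2|}{\theta(9-\theta^2)}.$$

All curves of $\Psi_\theta$ are thus convex exactly when $2|1-\theta^2|\le\theta(9-\theta^2)$. This defines an interval with endpoints $\theta\approx0.213$ and $\theta\approx2.297$. Only $\theta=1$ gives a Euclidean norm.

## 4 Models from Image Processing

By Remark 3.8, the usual sparsity promoting norms have nonconvex curves for some matrices $H$. The picture changes for denoising. We say that a seminorm has *convex denoising curves* if the τ-λ curve is convex for $H=I$ and every $b$.

### 4.1 Mixed Norms and Joint Sparsity

**Proposition 4.1.** *Let $\Psi_1,\dots,\Psi_m$ be norms with convex denoising curves and let $1\le p\le\infty$. Then*

$$\Psi(x_1,\dots,x_m):=\big\|(\Psi_j(x_j))_{j=1}^m\big\|_p$$

*has convex denoising curves.*

*Proof.* Let $g_j,f_j$ belong to $\Psi_j$ and the block $b_j$ of the data. For $p=1$ we have $f=\sum_jf_j$, and for $p=\infty$ we have $g=\sum_jg_j$. Now let $1<p<\infty$ and $\frac1p+\frac1{p'}=1$. Blocks with $b_j=0$ do not affect $V$ and are omitted.

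1. Fix a point $(\tau,\lambda)$ of the curve with $\tau,\lambda>0$, and let $b=x+y$ as in (4). Put $\tau_j:=\Psi_j(x_j)$ and $\lambda_j:=(\Psi_j)_*(y_j)$. Hölder's inequality gives

$$\tau\lambda=\sum_j\langle x_j,y_j\rangle\le\sum_j\tau_j\lambda_j\le\tau\lambda .$$

So equality holds throughout. Hence $\langle x_j,y_j\rangle=\tau_j\lambda_j$ and

$$\tau_j=\tau\,\pi_j^{1/p},\qquad\lambda_j=\lambda\,\pi_j^{1/p'},\qquad\sum_j\pi_j=1 .$$

Here $\pi_j>0$ because $b_j\ne0$, and (4) gives $\lambda_j=g_j(\tau_j)$. The convex function $g_j$ has a supporting line of negative slope at $\tau_j$. Thus there is $\theta_j\in(0,1)$ with

$$\theta_j\frac t{\tau_j}+(1-\theta_j)\frac{g_j(t)}{\lambda_j}\ge1\qquad\text{for all }t>0.\tag{14}$$

2. Let $((1+\xi)\tau,(1+\eta)\lambda)$ be another point of the curve with positive coordinates, so that $\xi\eta<0$. Write its weights as $\pi_j\omega_j$. By (14),

$$\theta_j(1+\xi)\,\omega_j^{1/p}+(1-\theta_j)(1+\eta)\,\omega_j^{1/p'}\ge1 .$$

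We use $\omega^\gamma\le1+\gamma(\omega-1)$ for $0<\gamma<1$ and obtain $N(\theta_j)+(\omega_j-1)D(\theta_j)\ge0$, where

$$N(\theta):=\theta\xi+(1-\theta)\eta,\qquad D(\theta):=\frac{\theta(1+\xi)}p+\frac{(1-\theta)(1+\eta)}{p'}>0 .$$

Since $\sum_j\pi_j(\omega_j-1)=0$, it follows that

$$\sum_j\pi_j\frac{N(\theta_j)}{D(\theta_j)}\ge0.\tag{15}$$

3. Put $D_0(\theta):=\frac\theta p+\frac{1-\theta}{p'}$. Then $D/D_0=1+\nu\xi+(1-\nu)\eta$, where $\nu:=\theta/(pD_0)$ increases with $\theta$. So $N$ and $D/D_0$ are both increasing or both decreasing on $[0,1]$.

Let $\theta_0\in(0,1)$ be the zero of $N$ and $\beta:=D(\theta_0)/D_0(\theta_0)>0$. Then $N\cdot(D/D_0-\beta)\ge0$, that is, $N/D_0\ge\beta N/D$. Now (15) implies

$$\xi\sum_j\frac{\pi_j\theta_j}{D_0(\theta_j)}+\eta\sum_j\frac{\pi_j(1-\theta_j)}{D_0(\theta_j)}\ge0 .$$

Both sums are positive and depend only on the first point. Thus $g$ has a supporting line from below at every point of $(0,c)$, and so it is convex. $\square$

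For the absolute value on $\mathbb R$ we have $g(\tau)=\max\{|b|-\tau,0\}$. Applying the proposition once or twice proves (E1).

**Corollary 4.2.** *For $1\le p,q\le\infty$, the $\ell_p$ norm and the mixed norm $\big\|(\|x_j\|_q)_j\big\|_p$ with disjoint groups have convex denoising curves.*

### 4.2 Total Variation and Gaussian Noise

We first derive a condition that every seminorm with convex denoising curves must satisfy:

$$\text{for each }z,\text{ the point of the affine hull of }\partial\Psi(z)\text{ nearest to }0\text{ lies in }\partial\Psi(z).\tag{16}$$

This is the condition (MINSUB) of [4]. There it is shown that, for polyhedral seminorms satisfying it, the denoising path is the gradient flow of $\Psi$. Part ii) below is a consequence of that result, and we include the short argument.

**Proposition 4.3.** i) *Every seminorm with convex denoising curves satisfies* (16).

ii) *Every polyhedral seminorm satisfying* (16) *has convex denoising curves.*

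*Proof.* For $F=\partial\Psi(z)$, let $U$ be the subspace parallel to the affine hull of $F$, and let $u_F\perp U$ be the point of that hull nearest to $0$. We write $\sigma_C$ for the support function of a convex set $C$ and $P_C$ for the projection onto it.

i) We may assume $U\ne\{0\}$. As $\varepsilon\downarrow0$, the convex functions $\Psi_\varepsilon(y):=(\Psi(z+\varepsilon y)-\Psi(z))/\varepsilon$ converge locally uniformly to $\sigma_F$. For the data $z+\varepsilon b$ and the parameter $\varepsilon\lambda$, the penalized problem has the solution $z+\varepsilon y_\varepsilon(\lambda)$, where $y_\varepsilon(\lambda)$ minimizes $\frac12|y-b|^2+\lambda\Psi_\varepsilon(y)$. So $\lambda\mapsto\Psi_\varepsilon(y_\varepsilon(\lambda))$ is convex. By strong convexity, $y_\varepsilon(\lambda)$ tends to the minimizer $b-P_{\lambda F}b$ of the limit problem. Hence $\lambda\mapsto\sigma_F(b-P_{\lambda F}b)$ is convex on $(0,\infty)$.

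Let $F_0:=F-u_F\subset U$ and choose $b$ in the interior of $F_0$ relative to $U$. Then

$$\sigma_F(b-P_{\lambda F}b)=-\lambda|u_F|^2+\chi(\lambda),\qquad\chi(\lambda):=\lambda\,\sigma_{F_0}\big(b/\lambda-P_{F_0}(b/\lambda)\big).$$

The convex function $\chi$ vanishes near $\lambda=1$ and is therefore nonnegative. With $u:=P_{F_0}(0)$ we have $\chi(\lambda)/\lambda\to\sigma_{F_0}(-u)=-|u|^2$ as $\lambda\to\infty$. Thus $u=0$, which means $u_F\in F$.

ii) The denoising path $x(\lambda)$ is continuous. Only finitely many sets $F$ occur, and each $C_F:=\{x:\partial\Psi(x)=F\}$ is a convex subset of $U^\perp$. We have $x(\lambda)\in C_F$ if and only if $b\in C_F+\lambda F$, and these $\lambda$ form an interval. On it, $x(\lambda)=P_{U^\perp}b-\lambda u_F$ and $f(\lambda)=\langle u_F,x(\lambda)\rangle$.

By (16), we obtain $x'=-u_F\in-\partial\Psi(x)$ and $f'=-|x'|^2$ for all but finitely many $\lambda$. Since $\partial\Psi$ is monotone, $|x(\lambda+\delta)-x(\lambda)|$ is nonincreasing in $\lambda$ for every $\delta>0$. So $|x'|$ is nonincreasing and $f$ is convex. $\square$

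Condition (16) is not sufficient in general. It holds for every norm that is differentiable away from $0$, while some of the norms $\Psi_\theta(H^{-1}\cdot)$ from Example 3.9 have nonconvex denoising curves.

For $x\in\mathbb R^{N,M}$, the isotropic discrete total variation is

$$TV(x):=\sum_{i,j}\big|(x_{i+1,j}-x_{i,j},\ x_{i,j+1}-x_{i,j})\big|,$$

where differences leaving the grid are set to zero.

**Corollary 4.4.** *If $N\ge2$ and $M\ge3$, then there is an image $b$ whose τ-λ curve for $TV$ denoising is not convex.*

*Proof.* Let the lower left $2\times3$ block of $z$ be

$$\begin{pmatrix}3&-1&-1\\0&0&-2\end{pmatrix},$$

and let the other entries be pairwise distinct and greater than $3$. Write $TV(x)=|x_{N,2}-x_{N,1}|+S(x)$. Apart from the summand at $(N,M)$, which vanishes identically, all summands of $S$ are nonzero at $z$. So $S$ has a gradient $u$ at $z$, and

$$\partial TV(z)=u+[-1,1]\,e,\qquad e:=e_{N,2}-e_{N,1}.$$

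The summand at $(N-1,1)$ gives $u_{N,1}=-\frac35$. The summands at $(N-1,2)$ and $(N,2)$ give $u_{N,2}=1+1=2$. Hence $\langle u,e\rangle=\frac{13}5$, and the point of $u+\mathbb Re$ nearest to $0$ is $u-\frac{13}{10}e$. This violates (16). $\square$

### 4.3 Poisson Noise

In this subsection only, the data term is the $I$-divergence. Up to a constant it is

$$\Phi(x)=\sum_i\big((Hx)_i-b_i\log(Hx)_i\big),\qquad Hx>0,$$

with $b>0$. As in [5], the curve is given by $f(\lambda)=\Psi(x)$, where $x$ solves $(P_{2,\lambda})$. For $0<\varepsilon<1$, let $H_\varepsilon$ act on the first two coordinates by the blur matrix

$$\frac12\begin{pmatrix}1+\varepsilon&1-\varepsilon\\1-\varepsilon&1+\varepsilon\end{pmatrix}$$

and on the other coordinates as the identity.

**Proposition 4.5.** *Let $n\ge2$, let $\Psi$ be a seminorm with $\Psi(e_1-e_2)>0$, for example any norm, and let $b>0$ with $b_1>b_2$. Then the curve of the $I$-divergence model with $H=H_\varepsilon$ is nonconvex for all sufficiently small $\varepsilon$.*

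*Proof.* Put $\gamma:=\frac12\Psi(e_1-e_2)$ and $N_\varepsilon(y):=\frac\varepsilon\gamma\Psi(H_\varepsilon^{-1}y)$. Then $N_\varepsilon(y)\to|y_1-y_2|$ locally uniformly as $\varepsilon\to0$. With $y=H_\varepsilon x$ and $\lambda=\varepsilon\mu/\gamma$, the penalized functional becomes

$$\sum_i(y_i-b_i\log y_i)+\mu N_\varepsilon(y).$$

For fixed $\mu$, its minimizers stay in a compact subset of the open orthant, so they converge to the unique minimizer of the limit problem. For $0<\mu<\mu_0:=\frac{b_1-b_2}{b_1+b_2}$, that minimizer has $y_1=b_1/(1+\mu)$ and $y_2=b_2/(1-\mu)$. Hence

$$\frac\varepsilon\gamma\,f_\varepsilon\Big(\frac{\varepsilon\mu}\gamma\Big)\to\frac{b_1}{1+\mu}-\frac{b_2}{1-\mu}\qquad\text{on }(0,\mu_0).$$

At $\mu_0$, the second derivative of the right-hand side equals $(b_1+b_2)\big((1+\mu_0)^{-2}-(1-\mu_0)^{-2}\big)<0$. So the limit is not convex on $(0,\mu_0)$, and $f_\varepsilon$ cannot be convex along any sequence $\varepsilon\to0$. $\square$

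### 4.4 Unitarily Invariant Norms

We return to the quadratic data term. Let $\Psi(X)=\gamma(\sigma(X))$, where $\gamma$ is a symmetric gauge function and $\sigma(X)$ is the vector of singular values of $X$.

**Corollary 4.6.** *If $\gamma$ has convex denoising curves, then so has $\Psi$. This applies to every Schatten-$p$ norm, $1\le p\le\infty$.*

*Proof.* By Mirsky's inequality [7], $\|X-B\|_F\ge|\sigma(X)-\sigma(B)|$. On the other hand, let $B=U\operatorname{diag}(\sigma(B))W^*$ be a singular value decomposition. Then $X=U\operatorname{diag}(x)W^*$ satisfies $\Psi(X)=\gamma(x)$ and $\|X-B\|_F=|x-\sigma(B)|$. Thus the denoising problems for $(\Psi,B)$ and $(\gamma,\sigma(B))$ have the same function $V$. The last assertion follows from Corollary 4.2. $\square$

## 5 Conclusions

For least squares problems, the τ-λ curves of a norm are all convex exactly when its Cartan torsion is at most $3$. Every larger finite value of the torsion is the exact threshold for convexity in suitable power coordinates. Norms with only convex curves need not be Euclidean, but they are regular and uniformly close to Euclidean norms. We do not claim that the constant $16$ in Corollary 3.7 is optimal.

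For the fixed matrix $H=I$ our answer is complete only for polyhedral seminorms. For other seminorms we have given a necessary condition and a class of examples containing the mixed and Schatten norms. A characterization of all norms with convex denoising curves remains open.

## References

[1] A. Y. Aravkin, J. V. Burke, and M. P. Friedlander. Variational properties of value functions. *SIAM Journal on Optimization*, 23(3):1689–1717, 2013.

[2] D. Bao, S.-S. Chern, and Z. Shen. *An Introduction to Riemann–Finsler Geometry*. Springer, New York, 2000.

[3] L. Bungert and M. Burger. Solution paths of variational regularization methods for inverse problems. *Inverse Problems*, 35(10):105012, 2019.

[4] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers. Spectral decompositions using one-homogeneous functionals. *SIAM Journal on Imaging Sciences*, 9(3):1374–1408, 2016.

[5] R. Ciak, B. Shafei, and G. Steidl. Homogeneous penalizers and constraints in convex image restoration. *Journal of Mathematical Imaging and Vision*, 47:210–230, 2013. Numbering as in the preprint of November 8, 2012.

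[6] M. P. Friedlander, A. Goodwin, and T. Hoheisel. From perspective maps to epigraphical projections. arXiv:2102.06809, 2021.

[7] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

[8] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3):553–572, 1983.

[9] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[10] C. H. Reinsch. Smoothing by spline functions. II. *Numerische Mathematik*, 16:451–454, 1971.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[12] T. Schmelzer and T. Hastie. The Critical Line Algorithm and the constrained LASSO: One curve, two literatures. arXiv:2609.25704, 2026.

[13] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, Harlow, 1989.

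[14] E. van den Berg and M. P. Friedlander. Probing the Pareto frontier for basis pursuit solutions. *SIAM Journal on Scientific Computing*, 31(2):890–912, 2008.
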